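\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}

\title{The degree is the sample size in sparse and transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Rohe and Qin argued that a sparse and transitive Stochastic Blockmodel must have small blocks and edge probabilities that do not all vanish. In that regime, the known minimax bounds for network estimation diverge as the network grows. This paper finds the correct rate. If the expected degrees are at most $\lambda$ and every block has at least $s$ nodes, then the minimax squared error per node is of order $\lambda/s^2+\log(1+\lambda/s)$, however large the network is. For blocks smaller than the degree, this is the rate for a \emph{dense} network on $\lambda$ nodes. No assortativity or separation is assumed.

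Least squares, which is optimal in the classical regimes, fails to attain this rate. An estimator that weights each proposed block by a count of spanning trees attains it and adapts to $s$. We also determine, up to a factor $\log\lambda$, the best rate for local algorithms. It is $\lambda/s^2+\sqrt{\lambda/s}$. So, local algorithms are optimal when the blocks are very small, and they lose a power of the degree when the blocks have intermediate size.
\end{abstract}
\maketitle

\section*{Introduction}

In a large social or biological network, a typical node has few neighbors, and two of those neighbors are often adjacent. \citet{RQ} pointed out that these two features, sparsity and transitivity, call for an unusual asymptotic regime in the Stochastic Blockmodel. The largest edge probability cannot vanish, so the blocks cannot be much larger than the degree, and the number of blocks grows with the number of nodes. They suggested that sparse networks had appeared hard because the theory had only examined non-transitive ones. As evidence, they showed that a local algorithm recovers one dense block of fixed size when that block is weakly tied to the rest of the graph.

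This leaves the general question open. Suppose that the whole network consists of small blocks, connected in an arbitrary pattern. How accurately can the model be estimated? Does the problem get harder as the network grows and the degree stays fixed? Are local algorithms enough?

This paper answers these questions for the estimation of the edge probabilities in squared error. Let $\lambda$ bound the expected degrees and let $s\le\lambda$ be the smallest block size. In a large network, the worst-case error per node has the following orders.
\begin{center}
\begin{tabular}{lll}
\hline
Best estimator & $\lambda/s^2+\log(1+\lambda/s)$ & Theorem \ref{minimax}\\
Best local estimator & $\lambda/s^2+\sqrt{\lambda/s}$, up to a factor $\log\lambda$ & Theorems \ref{localup} and \ref{locallow}\\
Least squares & at least $\lambda/s$ & Proposition \ref{ls}\\
\hline
\end{tabular}
\end{center}
The number of nodes does not appear. The first line is the main result. It says that a sparse network of any size is as easy to estimate as a dense network the size of one neighborhood.

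The reason is a form of the blessing of transitivity. Suppose the nodes of a block have the vector $q$ of edge probabilities. Ignoring the block costs $\|q\|^2$ per node. The same quantity is essentially the expected number of neighbors shared by two nodes of the block. So, every block that matters is held together by paths of length two, and the observed graph tells the statistician where to look for it.

\subsection{Preliminaries}
The node set is $V=\{1,\dots,n\}$. The adjacency matrix $A$ is symmetric with a zero diagonal. Given a symmetric matrix $P\in[0,1]^{n\times n}$, the entries $A_{ij}$ with $i<j$ are independent Bernoulli$(P_{ij})$ variables. Write $P_i$ for the $i$th row of $P$ and $\lambda_i=\sum_jP_{ij}$ for its sum. Apart from the diagonal term, $\lambda_i$ is the expected degree of node $i$.

For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|M\|_F$ is the Frobenius norm and $\|M\|^2=\sum_{i\ne j}M_{ij}^2$. The risk of an estimator is its expected squared error per node,
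\[\risk(\hat P,P)=\frac1n\,\E\|\hat P-P\|^2.\]
The letters $c$ and $C$ denote positive absolute constants that can change from line to line. Throughout, $\lambda\ge1$ and $s\le n$ is a positive integer.

\subsection{Statistical models with small blocks}

\begin{definition}\label{class}
The \textbf{sparse Stochastic Blockmodel} $\cP(n,\lambda,s,\rho)$ is the set of matrices $P_{ij}=\Theta_{\xi_i\xi_j}$, with $\Theta$ symmetric and nonnegative, such that
\begin{enumerate}
\item every block $\{i:\xi_i=a\}$ has at least $s$ nodes,
\item every row sum of $P$ is at most $\lambda$, and
\item every entry of $P$ is at most $\rho$.
\end{enumerate}
\end{definition}

The labels $\xi_i$, the matrix $\Theta$, and the number of blocks are unknown. The first two conditions force $P_{ij}\le\lambda/s$, so we always take $0<\rho\le\min(1,\lambda/s)$. At the largest value of $\rho$ the third condition is no restriction, and we write $\cP(n,\lambda,s)$.

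The sparse and transitive regime of \citet{RQ} keeps $\lambda$, $s$, and $\rho$ fixed as $n\to\infty$. Definition \ref{class} does not require triangles, so it also covers disassortative and bipartite patterns. As a benchmark, the estimator $\hat P=0$ has risk at most $\rho\lambda$.

\subsection{Previous research}
Three lines of work are closest to this paper.
\begin{enumerate}
\item \citet{GLZ} found the minimax rate for dense blockmodels. \citet{KTV} extended it to models with $K$ blocks and probabilities at most $\rho$. In our normalization, their rate is
\begin{equation}\label{ktv}
\min\{\rho(K^2/n+\log K),\ \rho^2n\},
\end{equation}
and the first expression is attained by versions of least squares. Other estimators are studied by \citet{WO}, \citet{Cha}, \citet{ZLZ}, \citet{Xu}, and \citet{BCCG}. These papers either treat dense graphs or obtain sparsity by scaling all of the probabilities down. For $\rho=1$ and $K=n/s$, the rate \eqref{ktv} is $n/s^2+\log(n/s)$. When $\lambda$ is fixed, each term eventually exceeds the risk of $\hat P=0$.
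\item \citet{RQF} recover well separated blocks of polylogarithmic size. \citet{CMSW} and \citet{CGV} study recovery thresholds for planted partitions with polynomially many blocks. \citet{PV} and \citet{SSSG} show that sparse models with many triangles need nearly linear rank.
\item Limits on local algorithms are known for optimization \citep{GS} and for community detection \citep{KMS} in locally tree-like graphs. \citet{LG} prove lower bounds for graphon estimation by low-degree polynomials. Theorem \ref{locallow} concerns graphs with many short cycles, and it places no limit on computation.
\end{enumerate}

\section{Estimation in sparse models with small blocks}\label{sec:rate}

This section states the minimax rate and shows that the standard estimator misses it.

\begin{theorem}\label{minimax}
If $1/s\le\rho\le\min(1,\lambda/s)$ and $n\ge8\lambda/\rho$, then
\[
c\left(\frac{\lambda}{s^2}+\rho\log\frac{e\lambda}{\rho s}\right)
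\le\inf_{\hat P}\sup_{P\in\cP(n,\lambda,s,\rho)}\risk(\hat P,P)\le
C\left(\frac{\lambda}{s^2}+\rho\log\frac{e\lambda}{\rho s}\right).
\]
In particular, for all $n\ge8\max(\lambda,s)$, the minimax risk over $\cP(n,\lambda,s)$ is of order
\[\frac{\lambda}{s^2}+\log\left(1+\frac\lambda s\right).\]
\end{theorem}

The upper bound is a special case of Theorem \ref{oracle} below. All proofs are given in the appendix.

The rate has the form \eqref{ktv} for a network with $\lambda/\rho$ nodes and $\lambda/(\rho s)$ blocks. So, $\lambda/\rho$ is the effective number of nodes. In the classical sparse regime, $\rho$ is of order $\lambda/n$ and the effective number is of order $n$. In the transitive regime, $\rho$ is of order one and the effective number is the degree. The condition $\rho s\ge1$ says that a node is allowed one expected neighbor in a block of size $s$.

When $s\le\lambda$, the ratio of the minimax risk to the benchmark $\lambda$ lies between $c/s^2$ and $C/s$. It vanishes if and only if $s\to\infty$, and this can happen arbitrarily slowly relative to $n$.

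\subsection{Implications for least squares}
Let $\hat P^{LS}$ minimize $\|A-Q\|^2$ over all block-constant matrices $Q$ whose blocks have at least $s$ nodes. One might expect Theorem \ref{minimax} to follow from a sharper analysis of this estimator. The next proposition rules that out.

\begin{prop}\label{ls}
For every fixed $\lambda$ and $s$,
\[\liminf_{n\to\infty}\ \sup_{P\in\cP(n,\lambda,s)}\risk(\hat P^{LS},P)\ge\frac{\lambda}{4s}.\]
\end{prop}

For $s\approx\sqrt\lambda$, this is of order $\sqrt\lambda$, while the minimax risk is of order $\log\lambda$. A very large sparse graph repeats every small pattern of noise many times. Least squares collects distant copies of a pattern and treats the corresponding nodes as a block. The estimator in the next section avoids this by preferring blocks whose nodes are close together in the graph.

\section{Global ( algorithm + results )}\label{sec:global}

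\subsection{Weighting blocks by their spanning trees}
Toss a fair coin for every pair of nodes, to split the pairs into two halves $E_1$ and $E_2$. Let $A^{(1)}$ be the graph of the observed edges in $E_1$. Set $D=4\lambda+2$, and remove all edges at the nodes whose degree in $A^{(1)}$ exceeds $D$. For $i\ne j$, let $T_{ij}$ count the common neighbors of $i$ and $j$ in the remaining graph.

View $T$ as a multigraph. For a nonempty set $S\subset V$, let $\tau(S)$ be the number of spanning trees of the multigraph that $T$ induces on $S$. When $\tau(S)>0$, define
\begin{equation}\label{length}
L(S)=|S|\log(40D^2)-\log\tau(S).
\end{equation}
This plays the role of a code length for $S$, given the first half of the data. Naming a small set without the graph costs about $\log n$ per node. Following one spanning tree costs about $\log \lambda^2$ per node. Crediting the set with all of its spanning trees lowers the cost further, which is needed for the sharp logarithm in Theorem \ref{minimax}.

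A \emph{family} $\cS$ is a collection of disjoint sets with $\tau(S)>0$. It need not cover $V$. Let $\sigma(\cS)$ be the size of its smallest set, with $\sigma(\emptyset)=\infty$. For $S,S'\in\cS$, possibly equal, the pairs in $E_2$ that join $S$ to $S'$ form a \emph{cell} if there are at least $|S||S'|/16$ of them.

A \emph{candidate} consists of a family $\cS$ and symmetric values $\Theta_{SS'}\in[0,1]$ that vanish unless $S$ and $S'$ have a cell. Its matrix $Q$ equals $\Theta_{SS'}$ on $S\times S'$ and is zero elsewhere. With $\theta_S=\max_{S'}\Theta_{SS'}$ and a sufficiently large absolute constant $\kappa$, its penalty is
\begin{equation}\label{pen}
\pen(Q)=\kappa\left(\sum_{S\in\cS}\theta_S\,L(S)+\frac{n\lambda}{\sigma(\cS)^2}\right).
\end{equation}

\begin{algorithm}
\caption{TreeFit($A,\lambda$)}
\begin{algorithmic}
\STATE 1. Split the pairs into $E_1$ and $E_2$, and compute $T$ from $E_1$.
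\STATE 2. Find a candidate $\hat Q$ that minimizes $\sum_{e\in E_2}(A_e-Q_e)^2+\pen(Q)$.
\STATE 3. Set $\hat P_e=\hat Q_e$ for $e\in E_2$.
\STATE 4. Exchange the roles of $E_1$ and $E_2$ to obtain the other entries of $\hat P$.
\end{algorithmic}
\end{algorithm}

Penalizing by code length is classical \citep{BC,BBM}. The new ingredients are the code \eqref{length} and the factor $\theta_S$. A block with small edge probabilities is expensive to describe, because its nodes share few neighbors. Its entries also have small variance, and the factor $\theta_S$ offsets the first effect with the second.

\subsection{Global inference}
The next theorem makes no assumption on $P$. Let
\[\eta=\frac1n\sum_i\lambda_i\,1\{\lambda_i>\lambda\},\]
which is zero when $\lambda$ bounds all of the row sums.

\begin{theorem}\label{oracle}
Let $\hat P=\texttt{TreeFit}(A,\lambda)$. For every $P$, $s$, and $\rho$, and every $Q\in\cP(n,\lambda,s,\rho)$,
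\[
\risk(\hat P,P)\le C\left(\frac{\|P-Q\|^2}{n}+\frac\lambda{s^2}+\rho\log\frac{e\lambda}{\rho s}+\frac1s+\eta\right).
\]
The bound also holds if, besides its blocks, $Q$ has any number of zero rows and columns.
\end{theorem}

The algorithm is not told $s$ or $\rho$. It balances approximation error against estimation error on its own.

\subsection{Implications for the exchangeable model}
Latent space models \citep{HRH} are sparse and transitive when nearby nodes connect with constant probability and distant nodes do not connect. Let $\xi_1,\dots,\xi_n$ be independent and uniform on the $d$-dimensional torus with side length $n^{1/d}$, and let $P_{ij}=W(\xi_i,\xi_j)$ for a symmetric function $W$ with values in $[0,1]$.

\begin{corollary}\label{latent}
Let $0<\alpha\le1$ and $1\le r\le n^{1/d}$. Suppose that $W(x,y)=0$ when $\|x-y\|_\infty>r$, and that $|W(x,y)-W(x',y)|\le(\|x-x'\|_\infty/r)^\alpha$. With $\lambda=8(2r)^d$, the estimator \texttt{TreeFit}$(A,\lambda)$ satisfies
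\[\frac{\E\|\hat P-P\|^2}{n\lambda}\le C_d\left(\lambda^{-2\alpha/(\alpha+d)}+\frac{\log\lambda}{\lambda}\right),\]
where $C_d$ depends only on $d$.
\end{corollary}

For $d=1$, this is the rate of \citet{GLZ} for a dense H\"older graphon, with the degree in place of the number of nodes.

\section{Local ( algorithm + results )}\label{sec:local}

\texttt{TreeFit} uses blocks that are local, but it chooses all of them in one global search. This section shows how much is lost without such a search. Here, $s\le\lambda$.

\begin{definition}\label{localdef}
Give each node an independent uniform random mark. An estimator is \textbf{local with radius $R$} if each $\hat P_{ij}$ is a function of the subgraph induced by the nodes within distance $R$ of $i$ or $j$, together with the names and marks of those nodes. The function can depend on $i$, $j$, $n$, $\lambda$, and $s$.
\end{definition}

\subsection{Local smoothing with shared neighbors}
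The local estimator averages $A$ over sets of nodes that share many neighbors, in the spirit of the neighborhood smoothing of \citet{ZLZ}. It selects the sets with a fractional packing program. Such programs can be approximated locally \citep{KMW}, and Lemma \ref{lp} gives a version suited to our setting.

If $s<8$, return $\hat P=0$. Otherwise, set $r=\lfloor s/4\rfloor$ and use the marks to give each node one of four colors uniformly at random. Run the following steps for each of the six pairs of colors. Any two nodes lie together in $V_0$ in at least one run, and $\hat P_{ij}$ is taken from the first such run.

\begin{algorithm}
\caption{LocalPack($A,\lambda,s$), one run}
\begin{algorithmic}
\STATE 1. Let $V_0$ contain the two chosen colors. Let $V_1$ and $V_2$ be the other color classes.
\STATE 2. In the bipartite graph between $V_0$ and $V_1$, remove the nodes of degree above $8\lambda$. Let $\cC$ contain the $r$-subsets of $V_0$ in which every two nodes still share a neighbor.
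\STATE 3. For $S\in\cC$, sum over ordered pairs to compute
\[\val(S)=\frac1{r-1}\sum_{i\ne i'\in S}\ \sum_{j\in V_2}A_{ij}A_{i'j}.\]
\STATE 4. Use Lemma \ref{lp} to nearly maximize $\sum_Sx_S\val(S)$, subject to $x_S\ge0$ and $\sum_{S\ni i}x_S\le1$ for every $i$.
\STATE 5. With $M=\frac1r\sum_Sx_S1_S1_S^T$, return $MA_{V_0V_0}M$.
\end{algorithmic}
\end{algorithm}

\subsection{Local inference}

\begin{theorem}\label{localup}
Let $\lambda\ge2$ and $s\le\lambda$. \texttt{LocalPack} is local, with a radius that depends only on $\lambda$ and $s$. For every $n$ and every $P\in\cP(n,\lambda,s)$,
\[\risk(\hat P,P)\le C\left(\frac\lambda{s^2}+\sqrt{\frac{\lambda\log\lambda}{s}}+\log\lambda\right).\]
\end{theorem}

When $s\le(\lambda/\log\lambda)^{1/3}$, the first term dominates and \texttt{LocalPack} attains the minimax rate. For larger blocks, the square root cannot be avoided.

\begin{theorem}\label{locallow}
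Let $s\le\lambda$, $R\ge1$, and $n\ge(2\lambda)^{5R}$. Every local estimator with radius $R$ satisfies
\[\sup_{P\in\cP(n,\lambda,s)}\risk(\hat P,P)\ge c\left(\frac\lambda{s^2}+\sqrt{\frac\lambda s}\right).\]
\end{theorem}

The constant does not depend on $R$, so the bound persists for radii of order $\log n/\log(2\lambda)$. For $s\approx\sqrt\lambda$, local algorithms have risk about $\lambda^{1/4}$, compared with $\log\lambda$ for \texttt{TreeFit}.

\textbf{Remark:} \texttt{LocalPack} clusters the rows without using the block structure of the columns, and a similar square root appears in high-dimensional clustering \citep{EGV}. To do better, one must also cluster the columns, which requires clustering their neighbors, and so on. The proof of Theorem \ref{locallow} builds a network in which this recursion never gets started. The mechanism resembles the failure of robust reconstruction on trees \citep{JM}, with a large group of nodes at each vertex of the tree.

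\section{Discussion}
In the regime that transitivity requires, the size of a network has no effect on the order of the minimax risk. This extends the thesis of \citet{RQ} from one planted block to arbitrary blockmodels, and through Theorem \ref{oracle} to any model that blockmodels approximate. Their emphasis on local methods is partly confirmed. Least squares overfits because it ignores graph distance, and a local algorithm is optimal for very small blocks. For blocks of intermediate size, optimal estimation needs information from far away in the graph.

Several questions remain. Theorems \ref{localup} and \ref{locallow} differ by a factor of at most order $\log\lambda$. When $\rho s<1$, we do not know whether the term $1/s$ in Theorem \ref{oracle} is necessary. \texttt{TreeFit} requires an exhaustive search, and the results of \citet{LG} suggest that its rate is not attainable in time polynomial in both $n$ and $\lambda$. Finally, the networks in the proof of Theorem \ref{locallow} have many four-cycles but no triangles. Locality might cost less when every neighborhood is dense.

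\begin{appendix}

\section{Proofs for Section \ref{sec:rate}}

Each lower bound in this paper uses disjoint, independent copies of one small model. We use as many copies as fit while leaving at least $s$ nodes over. The leftover nodes form a block with zero rows.

\subsection{Proof of Theorem \ref{minimax}}
\begin{proof}
For the upper bound, apply Theorem \ref{oracle} with $Q=P$, and note that $\eta=0$ and $1/s\le\rho$.

For the lower bound, put $k=\lambda/(\rho s)\ge1$. The copies below have at most $6ks$ nodes and $n\ge8ks$, so the copies cover a constant fraction of $V$. We bound Bayes risks, using that the Kullback--Leibler divergence between Bernoulli$(p)$ and Bernoulli$(q)$ is at most $(p-q)^2/(q(1-q))$. The two constructions follow the pattern in \citet{GLZ}.

\textbf{Unknown probabilities:} A copy has $\lfloor k\rfloor$ left blocks and $\lfloor k\rfloor$ right blocks, each of size $s$. Each pair of a left block and a right block independently receives the probability $\rho/2\pm\epsilon$, with a fair sign and $\epsilon=\sqrt\rho/(8s)\le\rho/4$. All other probabilities are zero. The row sums are at most $ks\rho=\lambda$.

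The divergence between the two choices for one pair of blocks is at most $64s^2\epsilon^2/\rho=1$. By Pinsker's inequality, every guess of the sign fails with probability at least $c$. So, each pair of blocks contributes $cs^2\epsilon^2\ge c\rho$ to the expected squared error. There are at least $cnk/s$ pairs, and the risk is at least $c\rho k/s=c\lambda/s^2$.

\textbf{Unknown labels:} Let $m$ be the power of two with $k<m\le2k$, and let $H$ be an $m\times m$ Hadamard matrix. A copy has $m$ right blocks of size $s$ and $2ms$ left nodes. Each label in $\{1,\dots,m\}$ is given to $s$ fixed left nodes. The other $ms$ left nodes receive independent uniform labels. A left node with label $x$ connects to right block $y$ with probability
\[\rho/8+\epsilon H_{xy},\qquad \epsilon^2=\frac{\rho\log m}{1000\,ms}.\]
All other probabilities are zero. Since $\rho s\ge1$, we have $\epsilon\le\rho/16$, and the matrix lies in $\cP(n,\lambda,s,\rho)$.

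Take a node with a random label and reveal all of the other labels. Its $m$ possible rows are at mutual squared distance $2ms\epsilon^2$, and their divergences are at most $(\log m)/16$. By Fano's inequality when $m\ge4$, and Pinsker's when $m=2$, every guess of the label fails with probability at least $c$. The risk is therefore at least $cms\epsilon^2\ge c\rho\log(ek)$.
\end{proof}

\subsection{Proof of Proposition \ref{ls}}
\begin{proof}
Let a copy be one block of $N=\lceil8\lambda s\rceil$ nodes, with internal probability $\lambda/N$. Then, $\|P\|^2\le n\lambda/(8s)$ and $\E\|A\|^2\ge\frac78n\lambda-O(1)$. Here, $O(1)$ depends only on $\lambda$ and $s$.

There are finitely many labeled graphs on $N$ nodes. So, all but $O(1)$ of the copies can be arranged into groups of $s$ copies whose sampled graphs are identical. In each group, make a block from each set of $s$ corresponding nodes. Put the remaining $O(1)$ nodes into one block.

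Two blocks from the same group are joined by either $0$ or $s$ edges, out of $s^2$ pairs. So, the matrix $Q$ of block averages satisfies $\|Q\|^2\ge\|A\|^2/s-O(1)$. Block averaging is an orthogonal projection, so least squares maximizes the norm of the block averages, and $\|\hat P^{LS}\|\ge\|Q\|$. The result follows from $\|\hat P^{LS}-P\|^2\ge\frac12\|\hat P^{LS}\|^2-\|P\|^2$.
\end{proof}

\section{Proofs for Section \ref{sec:global}}

The proof of Theorem \ref{oracle} has two main parts. Lemma \ref{select} shows that \texttt{TreeFit} competes with every candidate. Lemma \ref{core} shows that most of each relevant block has a short code.

\subsection{Two preliminary bounds}

\begin{lemma}\label{bern}
Let $W$ be a sum of independent Bernoulli variables with $\E W=\mu$. Put $Z=W-\mu$ and $\Psi=Z^2/(\mu+|Z|)$, with $0/0=0$. Then, $\E[Z^2e^{\Psi/4}]\le C\mu$.
\end{lemma}
\begin{proof}
Bernstein's inequality gives $\Pr(\Psi\ge u)\le2e^{-u/2}$. Also, $Z^2=\Psi(\mu+|Z|)$ implies $Z^2\le2\mu\Psi+\Psi^2$. This settles the case $\mu\ge1$. If $\mu<1$, then $\Psi\le W+1$ and $Z^2\le W^2+\mu^2$. So, $Z^2e^{\Psi/4}\le C(e^W-1+\mu^2)$, and $\E e^W\le e^{(e-1)\mu}$ finishes the proof.
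\end{proof}

\begin{lemma}\label{kraft}
Every $L(S)$ is positive. Moreover, $\Lambda(\cS)=\sum_{S\in\cS}L(S)+n/\sigma(\cS)^2$ satisfies $\sum_{\cS}e^{-\Lambda(\cS)}\le2$, where the sum is over all families.
\end{lemma}
\begin{proof}
The degrees of $T$ are at most $D^2$. A subtree with $m$ nodes and a given root is determined by a plane tree shape and by the edge that leads to each other node from its parent. So, there are at most $(4D^2)^{m-1}$ such subtrees. This gives $L(S)>0$ and $\sum_{|S|=m}e^{-L(S)}\le n10^{-m}$.

A family with $\sigma(\cS)=m$ has a set of size $m$, and its other sets have size at least $m$. These families contribute at most
\[n10^{-m}\exp\Big(\sum_{m'\ge m}n10^{-m'}-\frac n{m^2}\Big)\le n10^{-m}e^{-n/(2m^2)}\le m^210^{-m}.\]
The sum over $m$ is less than one, and the empty family contributes one.
\end{proof}

\subsection{Selecting a candidate}

\begin{lemma}\label{select}
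Conditionally on the coins and on $A^{(1)}$, every candidate $Q$ satisfies
\[\E\sum_{e\in E_2}(\hat Q_e-P_e)^2\le2\sum_{e\in E_2}(Q_e-P_e)^2+2\pen(Q)+C(1+n\eta).\]
\end{lemma}
\begin{proof}
All sums over $e$ run over $E_2$. Define
\[x_e(q)=2(A_e-P_e)(q-P_e)-\tfrac12(q-P_e)^2,\qquad X(Q)=\sum_ex_e(Q_e).\]
Then,
\[\sum_e(A_e-Q_e)^2-\sum_e(A_e-P_e)^2=\tfrac12\sum_e(Q_e-P_e)^2-X(Q).\]
For a fixed $Q$, the left side has mean $\sum_e(Q_e-P_e)^2$. By the definition of $\hat Q$, it suffices to prove that
\begin{equation}\label{goal}
\E\sup_Q\{X(Q)-\pen(Q)\}\le C(1+n\eta).
\end{equation}

\textbf{Step 1: separate the scales.} For $h\in\{1,\frac12,\frac14,\dots\}$, let $[q]_h$ be the point of $I_h=[h/2,h]$ that is nearest to $q$. Split the integral of $x_e'$ from $P_e$ to $Q_e$ over these intervals. Since $x_e(P_e)=0$,
\[X(Q)=\sum_hX_h(Q),\qquad X_h(Q)=\sum_e\big\{x_e([Q_e]_h)-x_e([P_e]_h)\big\}.\]
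For a cell $B$, let $p_B$ be the average of $P$ over $B$, and put
\[Y_{B,h}=\max_{q\in I_h}\sum_{e\in B}\{x_e(q)-x_e([p_B]_h)\}\ge0.\]
For a family $\cT$, let $P^\cT$ equal $p_B$ on each cell $B$ of $\cT$ and zero elsewhere.

Given a candidate, let $\cS_h=\{S\in\cS:\theta_S>h/2\}$. Outside the cells of $\cS_h$, we have $[Q_e]_h=h/2$. Therefore,
\begin{equation}\label{split}
X_h(Q)\le X_h(P^{\cS_h})+\sum_{B\text{ a cell of }\cS_h}Y_{B,h}.
\end{equation}

\textbf{Step 2: a fixed matrix.} Put $\gamma=1/40$ and $t=2\gamma/h$. We claim that $\E e^{tX_h(Q)}\le1$ for every fixed matrix $Q$.

Fix $e$, and let $\Delta=[Q_e]_h-[P_e]_h$ and $b=|P_e-[P_e]_h|$. If $b>0$, then $[P_e]_h$ lies between $P_e$ and $[Q_e]_h$. So, the term of $X_h(Q)$ for $e$ equals
\[2(A_e-P_e)\Delta-\tfrac12\Delta^2-b|\Delta|.\]
Since $|\Delta|\le h/2$ and $P_e\le h+b$,
\[\log\E e^{2t\Delta(A_e-P_e)}\le4t^2\Delta^2P_e\le t\,(8\gamma\Delta^2+4\gamma b|\Delta|)\le t\,(\tfrac12\Delta^2+b|\Delta|).\]
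The claim follows by independence.

\textbf{Step 3: a fixed cell.} Write $N=|B|$, $p=p_B$, $\mu=Np$, and $Z=\sum_{e\in B}(A_e-P_e)$. Define $\Psi$ as in Lemma \ref{bern}. Up to a term that does not depend on $q$, the sum $\sum_{e\in B}x_e(q)$ equals
\[g(q)=2Z(q-p)-N(q-p)^2/2.\]
Let $J$ be the interval between $p$ and the maximizer $p+2Z/N$ of $g$. Then, $Y_{B,h}=\int_{J\cap I_h}|g'|$. It follows that
\[\sum_hY_{B,h}\le2Z^2/N\qquad\text{and}\qquad Y_{B,h}\le h|Z|.\]
If $|Z|>\mu/4$, then $Y_{B,h}/h\le|Z|\le5\Psi$. If $|Z|\le\mu/4$ and $Y_{B,h}>0$, then $h\ge p/2$, and $Y_{B,h}/h\le4Z^2/\mu\le5\Psi$. In both cases, $tY_{B,h}\le\Psi/4$. So,
\[y_{B,h}:=t^{-1}\log\E e^{tY_{B,h}}\le\E[Y_{B,h}e^{tY_{B,h}}]\le\E[Y_{B,h}e^{\Psi/4}].\]
By Lemma \ref{bern},
\begin{equation}\label{cellsum}
\sum_hy_{B,h}\le\frac2N\E[Z^2e^{\Psi/4}]\le Cp_B.
\end{equation}

\textbf{Step 4: all families.} Let $M_h(\cT)=X_h(P^\cT)+\sum_B(Y_{B,h}-y_{B,h})$, where the sum is over the cells of $\cT$. These cells are disjoint. So, Step 2 and the Cauchy--Schwarz inequality give $\E e^{\gamma M_h(\cT)/h}\le1$. By Jensen's inequality and Lemma \ref{kraft},
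\[M_h^*=\max_\cT\big(M_h(\cT)-h\Lambda(\cT)/\gamma\big)_+\]
satisfies $\E M_h^*\le(h/\gamma)\log3$. Hence, $\E\sum_hM_h^*\le C$.

By \eqref{split} and \eqref{cellsum}, every candidate satisfies
\[X(Q)\le\sum_hM_h^*+\frac1\gamma\sum_hh\Lambda(\cS_h)+C\sum_{B\text{ a cell of }\cS}p_B.\]
A set $S$ belongs to $\cS_h$ only when $h<2\theta_S$. So,
\[\sum_hh\Lambda(\cS_h)\le4\sum_{S\in\cS}\theta_SL(S)+\frac{2n}{\sigma(\cS)^2}.\]
Every cell has at least $\sigma(\cS)^2/16$ pairs and $\sum_eP_e\le n(\lambda+\eta)/2$. So, $\sum_Bp_B\le8n\lambda/\sigma(\cS)^2+8n\eta$. This proves \eqref{goal} once $\kappa$ is large enough.
\end{proof}

\subsection{Blocks have many spanning trees}
Fix the matrix $Q$ of Theorem \ref{oracle}. Subdivide its blocks so that their sizes lie in $[s,2s)$. Let $\tilde P$ be $P$ with zeros on the diagonal and in every row and column for which $\lambda_i>\lambda$. Then,
\begin{equation}\label{tilde}
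\|\tilde P-Q\|_F^2\le2\|P-Q\|^2+4n\eta+n\rho^2.
\end{equation}
Consider a block $a$. Let $q$ be its row of $Q$, and put $v=\|q\|^2$ and $\theta=\max_jq_j$. The value $\theta$ occurs at least $s$ times in $q$, so
\begin{equation}\label{vtheta}
s\theta\le\lambda,\qquad s\theta^2\le v\le\theta\lambda\le\lambda^2/s.
\end{equation}

\begin{lemma}\label{core}
There is a set $S_a\subset a$, determined by $A^{(1)}$, such that
\[v\,\E|a\setminus S_a|\le C+64\sum_{i\in a}\|\tilde P_i-q\|^2.\]
Whenever $S_a$ is nonempty, $|S_a|\ge s/2$, $\tau(S_a)>0$, and $L(S_a)\le C|S_a|\log(e\lambda/(s\theta))$.
\end{lemma}
\begin{proof}
Put $w=\sqrt{sv}$ and $G=\{i\in a:\|\tilde P_i-q\|^2\le v/16\}$. Note that
\[v|a\setminus G|\le16\sum_{i\in a}\|\tilde P_i-q\|^2.\]
If $|G|<3|a|/4$, or if $w$ is below a large absolute constant, then $S_a=\emptyset$ satisfies the lemma. Assume that neither case holds.

\textbf{Step 1: the cuts of $G$.} For $U\subset G$, let $T(U,G\setminus U)$ be the number of edges of $T$ across the cut. Define
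\[\delta=\max_{U\subset G}\Big(\frac v{16}|U||G\setminus U|-T(U,G\setminus U)\Big)_+.\]
This step shows that $\E\delta\le Cs$.

Let $r_{ij}=\min(\tilde P_{ij},Q_{ij})$. Thin $A^{(1)}$ independently to a graph $A'$ with edge probabilities $r_{ij}/2$. For $i\in G$, the vector $q-r_i$ is nonnegative and has norm at most $\sqrt v/4$. So, $\langle r_i,r_{i'}\rangle\ge v/2$ for $i,i'\in G$. Let $W(U)$ count the paths of length two in $A'$ with one end in $U$ and the other in $G\setminus U$. Its mean $\mu$ is at least $v|U||G\setminus U|/8$.

Janson's inequality \citep[Theorem 2.14]{JLR} states that $\Pr(W(U)\le\mu/2)\le\exp(-\mu^2/(8\bar\Delta))$. Here, $\bar\Delta$ sums the probability that both paths are present, over all ordered pairs of paths that are equal or share an edge. If a second path shares a given edge with the first, then its other edge joins an endpoint of the shared edge to a node of $a$. Each such edge has probability at most $\theta/2$. By \eqref{vtheta},
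\[\bar\Delta\le\mu(1+2|a|\theta)\le\mu(1+4s\theta)\le5w\mu.\]

Call $U$ \emph{poor} if $|U|\le|G|/2$ and $W(U)<v|U||G\setminus U|/16$. For such sizes, $|G\setminus U|\ge3s/8$. So, a set of size $m$ is poor with probability at most $e^{-mw/1000}$. For $m>1/v$, the number of sets of size $m$ is at most $(2es/m)^m\le(2ew^2)^m$. Since $w$ is large, the largest size of a poor set has mean at most
\[\frac1v+\sum_{m\ge1}me^{-mw/2000}\le\frac1v+\frac C{w^2}\le\frac Cv.\]
A poor set of size $m$ falls short by at most $vms/8$. So, if $T(U,G\setminus U)$ were replaced by $W(U)$, then $\delta$ would have mean at most $Cs$.

It remains to count the paths lost when nodes of high degree are removed. In expectation, $A'$ has at most $s^2v/2$ paths of length two with both ends in $a$. Every node on such a path has $\lambda_i\le\lambda$. Given the path, each of its three nodes has degree above $D$ in $A^{(1)}$ with probability at most $e^{(e-1)\lambda/2-4\lambda}\le e^{-3\lambda}$. The expected loss is at most $2s^2ve^{-3\lambda}\le2s\lambda^2e^{-3\lambda}\le Cs$. Thus, $\E\delta\le Cs$.

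\textbf{Step 2: pruning.} Start from $S=G$. If some $U\subset S$ has $|U|\le|S|/2$ and
\[T(U,S\setminus U)<\frac v{64}|U||S\setminus U|,\]
then remove $U$ from $S$, choosing $U$ by a fixed rule. Repeat until there is no such set or until $|S|<3|G|/4$.

Let $U^*$ contain all of the removed nodes. At the end, $|G\setminus U^*|\ge3|G|/8$. Adding up the cuts used along the way gives $T(U^*,G\setminus U^*)\le v|U^*||G|/64$. Therefore,
\[\delta\ge v|U^*||G|\Big(\frac3{128}-\frac1{64}\Big)=\frac{v|U^*||G|}{128},\]
and $v\,\E|U^*|\le C$. Set $S_a=\emptyset$ if $|S|<3|G|/4$, and set $S_a=S$ otherwise. In both cases, $|G\setminus S_a|\le4|U^*|$. This proves the first statement.

\textbf{Step 3: counting trees.} Suppose $S_a$ is nonempty, and put $N=|S_a|\ge9s/16$. Every cut of $S_a$ with sides of sizes $m$ and $N-m$ has at least $vm(N-m)/64$ edges. Grow a spanning tree from a fixed root, one edge at a time. There are at least $((N-1)!)^2(v/64)^{N-1}$ ways to do this, and each tree arises at most $(N-1)!$ times. So,
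\[\tau(S_a)\ge(N-1)!\,(v/64)^{N-1}\ge\Big(\frac{Nv}{64e}\Big)^{N-1}.\]
It follows that $L(S_a)\le N\log(C\lambda^2/(Nv))+\log(Nv)$. By \eqref{vtheta}, $s^2\theta^2/2\le Nv\le2s^2\cdot\lambda/(s\theta)$. These two inequalities give the bound on $L(S_a)$.
\end{proof}

\subsection{Proof of Theorem \ref{oracle}}
\begin{proof}
Let $Q^\circ$ be the candidate whose family consists of the nonempty sets $S_a$. It agrees with $Q$ on $S_a\times S_b$ when these sets have a cell, and it is zero elsewhere. It depends only on the coins and on $A^{(1)}$.

The function $\theta\log(e\lambda/(s\theta))$ increases on $(0,\lambda/s]$. So, Lemma \ref{core} gives
\[\pen(Q^\circ)\le Cn\Big(\rho\log\frac{e\lambda}{\rho s}+\frac\lambda{s^2}\Big).\]

Fix blocks $a$ and $b$. Consider the event that some $S\subset a$ and $S'\subset b$, both of size at least $s/2$ and equal if $a=b$, fail to have a cell. For $s\ge4$, Hoeffding's inequality bounds its probability by $2^{4s}e^{-s^2/128}$. So, the probability is at most $C/s^2$ for every $s$. Since $\|Q\|_F^2\le n\lambda$, the missing cells contribute at most $Cn\lambda/s^2$ to $\E\|Q^\circ-Q\|_F^2$.

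The nodes in $a\setminus S_a$ contribute at most $2v|a\setminus S_a|$, and there are at most $n/s$ blocks. Lemma \ref{core} and \eqref{tilde} give
\[\E\|Q^\circ-Q\|_F^2\le C\Big(\|P-Q\|^2+n\eta+n\rho^2+\frac ns+\frac{n\lambda}{s^2}\Big).\]
Apply Lemma \ref{select} to $Q^\circ$ and take expectations, using $1\le n/s$ and $\rho^2\le\rho\log(e\lambda/(\rho s))$. This bounds the error on $E_2$. The error on $E_1$ has the same mean.
\end{proof}

\subsection{Proof of Corollary \ref{latent}}
\begin{proof}
Put $\beta=\alpha/(\alpha+d)$. Cut the torus into equal cubes with side length $\ell\in[r^\beta/2,r^\beta]$, and let $s=\lceil\ell^d/2\rceil$. Let $Q_{ij}$ be the infimum of $W$ over the product of the cubes that contain $\xi_i$ and $\xi_j$. Then, $0\le P_{ij}-Q_{ij}\le2(\ell/r)^\alpha$, and both entries vanish when the points are more than $r$ apart. So, $\E\|P-Q\|^2\le n\lambda(\ell/r)^{2\alpha}$.

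Now set to zero the rows and columns of each cube that has fewer than $s$ points or whose row sum in $Q$ exceeds $\lambda$. Each affected node $i$ adds at most $2\lambda_i$ to the squared error. The variable $\lambda_i$ is at most one plus a binomial variable with mean at most $\lambda/8$. So, $\E\eta\le C$ and $\E\lambda_i^2\le C\lambda^2$.

Because $Q\le P$, the cubes with large row sums add at most $2n\eta$. A node lies in a cube with fewer than $s$ points with probability at most $e^{-\ell^d/8}$. By the Cauchy--Schwarz inequality, these cubes add at most $Cn\lambda/s^2$ in expectation.

Apply Theorem \ref{oracle} conditionally on the latent points, with $\rho=1$. Both $(\ell/r)^{2\alpha}$ and $s^{-2}$ are at most $C_d\lambda^{-2\beta}$, which gives the result.
\end{proof}

\section{Proofs for Section \ref{sec:local}}

\subsection{Proof of Theorem \ref{localup}}
If $s<8$, the zero estimator has risk at most $\lambda\le C\lambda/s^2$. So, assume that $s\ge8$ and fix one run. In this subsection, $D=8\lambda$. Each node lies in at most $D^{2r}$ sets of $\cC$.

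For $i\in V_0$, let $a_i$ and $p_i$ be the $i$th rows of $A$ and $P$, restricted to the columns in $V_2$. Let $e_i=a_i-p_i$, and let $|a_i|$ be the number of ones in $a_i$. Write $\ell_i=\sum_{S\ni i}x_S$. Call $x\ge0$ a \emph{packing} if every $\ell_i$ is at most one.

\begin{lemma}\label{lp}
A local algorithm, whose radius depends only on $\lambda$ and $s$, finds a packing $x$ such that every packing $x^*$ satisfies
\[\sum_Sx_S\val(S)\ge\sum_Sx_S^*\val(S)-n-\sum_i(|a_i|-D)_+.\]
\end{lemma}
\begin{proof}
Put $\val'(S)=\min(\val(S),rD)$. Since $\val(S)\le\sum_{i\in S}|a_i|$, replacing $\val$ with $\val'$ lowers the value of a packing by at most $\sum_i(|a_i|-D)_+$. On $[0,1]^\cC$, consider the concave function
\[F(x)=\sum_Sx_S\val'(S)-(rD)^2\sum_i(\ell_i-1)_+^2.\]
Its gradient is Lipschitz with constant $K=2r^3D^{2r+2}$. After $t$ steps of projected gradient ascent from zero, with step size $1/K$, the value of $F$ is within $K|\cC|/(2t)$ of its maximum \citep[Theorem 3.1]{BT}. For $t=\lceil KD^{2r}\rceil$, the gap is at most $n/2$. Each step updates $x_S$ using only the sets that meet $S$, and any two nodes of $S$ are within distance two. So, the computation is local.

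Finally, divide each $x_S$ by $\max(1,\max_{i\in S}\ell_i)$ to obtain a packing. This lowers $\sum_Sx_S\val'(S)$ by at most
\[rD\sum_i(\ell_i-1)_+\le(rD)^2\sum_i(\ell_i-1)_+^2+n/4.\]
So, the resulting value is at least $F(x^*)-n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{localup}]
The entry $M_{ij}$ vanishes unless $i$ and $j$ are within distance two. Together with Lemma \ref{lp}, this shows that the estimator is local.

Subdivide the blocks so that their sizes lie in $[s,2s)$. Call a block \emph{balanced} if each color has at least one eighth of its nodes. A block is unbalanced with probability at most $4e^{-s/32}\le C/s^2$.

\textbf{Step 1: reduction to the rows.} The matrix $M$ is positive semidefinite. Its entries lie in $[0,1/r]$ and its row sums are $\ell_i\le1$. So, $M$ and $I-M$ have operator norm at most one, and each row of $M$ has squared norm at most $1/r$. Given the colors, $M$ is independent of $A_{V_0V_0}$. Separating the noise, the diagonal, and the bias gives
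\[\E\|MA_{V_0V_0}M-P_{V_0V_0}\|_F^2\le C\Big(\frac{n\lambda}{r^2}+n+\E\|(I-M)P_{V_0V_0}\|_F^2\Big).\]
Columns of $P$ from the same block are equal. A balanced block has at most eight times as many nodes in $V_0$ as in $V_2$, and each column of an unbalanced block contributes at most $\lambda$. So,
\[\E\|(I-M)P_{V_0V_0}\|_F^2\le8\,\E\|(I-M)P_{V_0V_2}\|_F^2+Cn\lambda/s^2.\]
Let $\bar p_S$ be the average of $p_i$ over $S$, and put $\Omega(S)=\sum_{i\in S}\|p_i-\bar p_S\|^2$. Row $i$ of $(I-M)P_{V_0V_2}$ is the convex combination $(1-\ell_i)p_i+\sum_{S\ni i}x_S(p_i-\bar p_S)$. Therefore,
\[\|(I-M)P_{V_0V_2}\|_F^2\le\Phi(x):=\sum_i(1-\ell_i)\|p_i\|^2+\sum_Sx_S\Omega(S).\]

\textbf{Step 2: noise in the scores.} Condition on the colors and on the edges between $V_0$ and $V_1$. This fixes $\cC$. Put $y_i=\|p_i\|^2+2\langle e_i,p_i\rangle$. Expanding the score gives
\[\val(S)=\sum_{i\in S}y_i-\frac r{r-1}\Omega(S)+\zeta_1(S)+\zeta_2(S),\]
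where
\[\zeta_1(S)=\frac{2r}{r-1}\sum_{i\in S}\langle e_i,\bar p_S-p_i\rangle,\qquad\zeta_2(S)=\frac1{r-1}\sum_{i\ne i'\in S}\langle e_i,e_{i'}\rangle.\]
Define $\cost(x)=\sum_iy_i-\sum_Sx_S\val(S)$. Every packing satisfies
\begin{equation}\label{phi}
\frac{\Phi(x)}2\le\cost(x)+\sum_i\Big(\frac{\|p_i\|^2}2-y_i\Big)_++\frac1r\sum_i\max_{S\ni i}\Big(\zeta_1(S)-\frac{\Omega(S)}2+\zeta_2(S)\Big)_+.
\end{equation}
Hoeffding's lemma gives
\[\E\exp(\|p_i\|^2/2-y_i)\le1,\qquad\E\exp\big((\zeta_1(S)-\Omega(S)/2)/4\big)\le1.\]

The variable $\zeta_2(S)$ is a sum over $j\in V_2$ of the independent centered variables $\chi_j=(Z_j^2-\sum_{i\in S}e_{ij}^2)/(r-1)$, where $Z_j=\sum_{i\in S}e_{ij}$. Put $\mu_j=\sum_{i\in S}P_{ij}$, and define $\Psi_j$ as in Lemma \ref{bern}. Then, $Z_j^2/(r-1)\le4\Psi_j$ and $\sum_ie_{ij}^2/(r-1)\le2$. For $0\le t\le1/32$,
\[\E e^{t\chi_j}-1\le Ct^2\,\E\big[|\chi_j|e^{|\chi_j|/16}\big]\le\frac{Ct^2}r\,\E\Big[Z_j^2e^{\Psi_j/4}+\sum_{i\in S}e_{ij}^2\Big]\le\frac{Ct^2\mu_j}r.\]
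Since $\sum_j\mu_j\le r\lambda$, it follows that $\log\E e^{t\zeta_2(S)}\le Ct^2\lambda$.

Each maximum in \eqref{phi} is over at most $D^{2r}$ sets. By these exponential moment bounds, its mean is at most $C(\sqrt{\lambda r\log D}+r\log D)$. So,
\[\E\Phi(x)\le2\,\E\cost(x)+Cn\Big(\sqrt{\frac{\lambda\log\lambda}s}+\log\lambda\Big).\]

\textbf{Step 3: a good packing.} Call a block $a$ \emph{covered} if it is balanced and every $r$-subset of $a\cap V_0$ lies in $\cC$. For each covered block, give these subsets equal weights, so that $\ell_i=1$ on $a\cap V_0$. The resulting packing $x^*$ does not depend on the edges between $V_0$ and $V_2$, and $\Omega$ vanishes on its sets. So, $\E\cost(x^*)$ is the expected sum of $\|p_i\|^2$ over the nodes of $V_0$ in uncovered blocks.

Let $v\le\lambda$ be the squared norm of the row of $P$ for block $a$. If $a$ is not covered, then one of three events occurs.
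\begin{enumerate}
\item The block is unbalanced. This has probability at most $C/s^2$.
\item Two nodes of $a$ have no common neighbor in $V_1$. Averaging over the colors and the edges, this has probability at most $2s^2e^{-(v-2)/4}$.
\item A node in $a$ or adjacent to $a$ has degree above $D$. This has probability at most $2s(1+\lambda)e^{-\lambda}\le C/\lambda$.
\end{enumerate}
If $v\le12\log\lambda$, then the block costs at most $12\log\lambda$ per node. Otherwise, the second probability is at most $C/\lambda$, and the block costs at most $C(1+\lambda/s^2)$ per node in expectation. Hence, $\E\cost(x^*)\le Cn(\log\lambda+\lambda/s^2)$.

Lemma \ref{lp} gives $\E\cost(x)\le\E\cost(x^*)+Cn$. Combine the three steps and sum over the six runs.
\end{proof}

\subsection{Proof of Theorem \ref{locallow}}
Put $k=\lambda/s$. Theorem \ref{minimax} gives the lower bound $c(\lambda/s^2+1)$ for every estimator. This suffices if $k$ is bounded. It also suffices if $s<\sqrt k$, because then $\lambda/s^2>\sqrt k$. So, assume that $k$ exceeds a large absolute constant and that $s\ge\sqrt k$. It remains to find a prior under which every local estimator has risk at least $c\sqrt k$.

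\textbf{The prior:} Set
\[m=\lfloor\sqrt k\rfloor,\qquad\Delta=\lfloor m/20\rfloor,\qquad N=4ms,\qquad\delta=N^{-1/2}.\]
Note that $\Delta N\le\lambda$. By \citet{ES}, there is a $\Delta$-regular graph $\Gamma$ with girth at least $2R+3$ and at most $4\Delta^{2R+3}$ vertices. A copy places a known \emph{group} of $N$ nodes at each vertex of $\Gamma$. It has at most $4\lambda^{5R}$ nodes, so the copies cover at least half of $V$.

Each node has a label $x_i\in\{0,1,\dots,m\}$. Let $\pi_0=1/2$, and let $\pi_x=1/(2m)$ for $x\ge1$. Different groups have independent labels. Within a group, draw the labels independently from $\pi$, conditioned on the event that $0$ occurs at least $s$ times and every other label occurs between $s$ and $4s$ times.

For each edge $uw$ of $\Gamma$, draw an $m\times m$ matrix $f_{wu}$ of independent fair signs, and let $f_{uw}$ be its transpose. Extend both by zero when either label is $0$. For nodes $i\in u$ and $j\in w$ in adjacent groups, set
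\[P_{ij}=\tfrac12\big(1+\delta f_{wu}(x_j,x_i)\big).\]
All other probabilities are zero. Nodes with the same group and the same label form a block, so $P\in\cP(n,\lambda,s)$.

For $j\in w$, let $x_{w\setminus j}$ denote the other labels in $w$. Call them \emph{typical} if the conditioning event holds for every value of $x_j$. In that case, the conditional law of $x_j$ is $\pi$. Since $s\ge m$ and $m$ is large, Chernoff's bound shows that they are typical with probability at least $1-1/m$, both before and after the conditioning.

\textbf{The recursion:} Consider any subtree of $\Gamma$ in which $u$ is the parent of $w$. Fix a set $O$ of nodes in $u$, and fix labels on $O$ in which each nonzero label occurs at most $4s$ times. Let $\cF_w$ consist of
\begin{enumerate}
\item the entries of $A$ between $O$ and $w$, together with $f_{wu}$, and
\item the entries of $A$ and the sign matrices along all tree edges below $w$.
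\end{enumerate}

\begin{lemma}\label{tree}
For every $j\in w$ and every $y\in\{1,\dots,m\}$,
\[\E\Big[\big(\E[f_{wu}(x_j,y)\mid\cF_w,x_{w\setminus j}]\big)^2\Big]\le\frac{10}m.\]
\end{lemma}
\begin{proof}
Use induction on the height of the tree below $w$. The argument includes the case in which $w$ has no children. Write $f=f_{wu}$ and $Y=2A-1$. Atypical labels contribute at most $1/m$, so fix typical labels $x_{w\setminus j}$.

For now, also fix the sign matrices. Let $\E_0$ denote expectation when $x_j=0$. Under this law, the variables $Y_{jl}$ for $l$ in the adjacent groups are fair signs, independent of each other and of everything else. Let $L_x$ be the likelihood ratio of $\cF_w$ for $x_j=x$ against $x_j=0$. Then, $\bar L=\sum_x\pi_xL_x\ge1/2$. By Bayes' rule, the second moment that we want equals
\begin{equation}\label{second}
\E_0\frac{\big(\sum_x\pi_xL_xf(x,y)\big)^2}{\bar L}\le\frac1{2m^2}\sum_{x,x'\ge1}f(x,y)f(x',y)\,\E_0[L_xL_{x'}].
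\end{equation}

For each child $z$ of $w$, define $\cF_z$ with $w\setminus j$ in the role of $O$. Its law does not depend on $x_j$. Given the labels in $w$, the data from different children are independent. So,
\[L_x=\prod_{l\in O}\big(1+\delta f(x,x_l)Y_{jl}\big)\prod_zL_x^z,\]
where
\[L_x^z=\sum_{J\subset z}\delta^{|J|}\,\E\Big[\prod_{l\in J}f_{zw}(x_l,x)\,\Big|\,\cF_z\Big]\prod_{l\in J}Y_{jl}.\]
It follows that $\E_0[L_xL_{x'}]=H_{xx'}G_{xx'}$, with
\[H_{xx'}=\prod_{l\in O}\big(1+\delta^2f(x,x_l)f(x',x_l)\big),\qquad G_{xx'}=\prod_z\E_0[L_x^zL_{x'}^z]\ge0.\]
Now average over the sign matrices. The matrix $G$ involves only the signs below $w$, so it is independent of $f$.

First consider $G$. For a nonempty $J\subset z$, pick $l\in J$ and condition further on $x_{z\setminus l}$. Jensen's inequality and the induction hypothesis give
\[\E\Big[\Big(\E\Big[\prod_{l\in J}f_{zw}(x_l,x)\,\Big|\,\cF_z\Big]\Big)^2\Big]\le\frac{10}m.\]
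The products $\prod_{l\in J}Y_{jl}$ are orthonormal under $\E_0$, and $\sum_{J\ne\emptyset}\delta^{2|J|}=(1+\delta^2)^N-1\le e-1$. The children are independent, so
\[\E G_{xx}\le\Big(1+\frac{10(e-1)}m\Big)^\Delta\le e.\]
By the Cauchy--Schwarz inequality, $\E G_{xx'}\le e$ for all $x$ and $x'$.

Next consider $H$. On the diagonal, $H_{xx}\le(1+\delta^2)^N\le e$. For $x\ne x'$, the variables $\epsilon_t=f(x,t)f(x',t)$, $1\le t\le m$, are independent fair signs. Let $n_t\le4s$ count the nodes of $O$ with label $t$. Then,
\[0\le\E[f(x,y)f(x',y)H_{xx'}]=\E\Big[\epsilon_y\prod_{t=1}^m(1+\delta^2\epsilon_t)^{n_t}\Big]\le n_y\delta^2(1+\delta^2)^N\le\frac em.\]
So, the right side of \eqref{second} has mean at most
\[\frac e{2m^2}\Big(me+m^2\cdot\frac em\Big)=\frac{e^2}m.\]
Adding the atypical labels gives $(1+e^2)/m\le10/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{locallow}]
Take $i\in u$ and $j\in w$ in adjacent groups. The vertices of $\Gamma$ within distance $R$ of $u$ or $w$ induce a tree. A local estimate $\hat P_{ij}$ depends only on the marks and on the entries of $A$ along this tree.

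Reveal all of those entries, all of the sign matrices, the labels in $u$, and $x_{w\setminus j}$. Given the labels in $u$, the data on the far side of $u$ are independent of the data and labels on the side of $w$. So, Lemma \ref{tree} applies with $O=u$ and $y=x_i$ whenever $x_i\ne0$.

Each of $x_i$ and $x_j$ is nonzero with probability at least $(1-1/m)/2$, and they are independent. The mean squared error is at least the expected posterior variance. For large $m$,
\[\E(\hat P_{ij}-P_{ij})^2\ge\frac{\delta^2}4\Big(\frac{(1-1/m)^2}4-\frac{10}m\Big)\ge\frac1{32N}.\]
For at least half of the nodes $i$, there are $\Delta N$ such nodes $j$. The Bayes risk is therefore at least $\Delta/64\ge c\sqrt{\lambda/s}$.
\end{proof}

\end{appendix}
\end{document}
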